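# ADAPTIVE CONTROL FOR MARKOV PROCESSES WITH UNBOUNDED COSTS: THE CRITICAL EXPONENT IN THE DRIFT CONDITION

Claude

*Autonomous unpublished manuscript*

We consider discounted control processes $x_{t+1}=F(x_t,a_t,\xi_t)$ whose one-stage cost is bounded by a weight function $W$. The i.i.d. disturbances have an unknown density from a family $\mathcal P$, which is compact in an $L_1$-norm weighted by the one-step growth of $W$. The usual drift inequality for $W^p$ is imposed, for each density, only on its own nearly optimal policies, so a wrong action may destabilize the system. We determine the least $p$ that guarantees an asymptotically discount optimal adaptive policy when the disturbances are observed. For families with two-sided envelopes we also determine it for randomized policies that observe only the states. Below these exponents there are models in which every such policy has, for some density, an expected discrepancy that grows exponentially along a subsequence. For the normal densities with variance 1 and mean in $[0,1]$, the first exponent is $1$ and the second is infinite.

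## 1. INTRODUCTION

This paper concerns adaptive control of the processes

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\dots \tag{1.1}$$

on Borel spaces. The function $F$ and the nonnegative cost $c$ are known. The $\xi_t$ are i.i.d. in $\mathbb R^k$, and their density $\rho$ is known only to belong to a family $\mathcal P$. The aim is asymptotic discount optimality in the sense of Schäl [19].

Gordienko and Minjárez-Sosa [8] extended the policies of [10, 15] to unbounded costs $c\le W$, assuming that the disturbances are observed; see also [16]. Their main hypothesis is that, for some $p>1$ and $\beta<1$,

$$\int W^p[F(x,a,s)]\,\rho(s)\,ds\le\beta W^p(x)+b \tag{1.2}$$

for *every* admissible action. No mistake of the controller can then make the system unstable. In their queueing example, even the slowest service must be fast enough. The exponent $p$ provides uniform integrability, and its value is immaterial.

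We ask what happens when (1.2) is required only of the optimal, or nearly optimal, actions. The value of $p$ then becomes decisive. A misleading sample has exponentially small probability, but the cost can grow exponentially while the controller is being misled.

We define two numbers $\kappa(\mathcal P)\le\kappa^*(\mathcal P)$ that depend only on the family. Under the growth and compactness conditions of Section 3, Theorem 6.3 shows the following for every discount factor.

- If $p\ge\kappa(\mathcal P)$, there is an asymptotically discount optimal policy. Its expected discrepancy is bounded by a multiple of the density estimation error plus an exponentially small term.
- If $p\ge\kappa^*(\mathcal P)$ and the family has two-sided envelopes (Assumption 3.3), there is a randomized asymptotically discount optimal policy that does not observe the disturbances.
- Neither exponent can be lowered. Below it there is a model with finitely many actions in which every policy of the corresponding kind fails.

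Section 4 computes the exponents in the following cases.

| Compact family $\mathcal P$ | $\kappa$ (disturbances observed) | $\kappa^*$ (states only) |
|---|---|---|
| convex | $1$ | $1$, and only in this case |
| two mutually absolutely continuous laws | $2$ | $2$ |
| $N$ linearly independent densities | at most $N$ | $N$ |
| $\mathcal N(\vartheta,I)$, $\vartheta$ in an infinite compact set $\Theta$ | at most $2$; equal to $1$ iff $\Theta$ is convex | $\infty$ |
| density ratios at most $\Lambda$ | at most $p_\Lambda$, which is sharp | can be $\infty$ |

Here $p_\Lambda$ is given by an explicit equation, and $p_\Lambda\sim\log\Lambda/\log\log\Lambda$ as $\Lambda\to\infty$. The class of densities in [8] is compact and convex, so the existence statement of that paper is a special case. Its construction does not carry over: estimation and control with an $L_q$-projection can fail for every $p$, even when $\mathcal P$ is a segment (Proposition 7.1).

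Among the results we know, the closest are [1] and [20]. Adler and Subramanian [1] treat unbounded average costs, and assume that the policy optimal for one parameter is geometrically ergodic under every other parameter. Shah, Xie and Xu [20] require a Lyapunov function only for the optimal policy, but they have bounded rewards and a simulator, and their conclusion is stability. Moment stabilization under a known noise law is studied in [18]. The critical exponents in [9, 14] measure the growth of a nonlinearity and are of a different kind.

Several of our tools have precedents. Choosing a controller from a posterior distribution is the idea of cautious switching [3]. Our weights combine a small learning rate [4] with the damped Bayes update of [17]. Falling back on a stabilizing policy, there assumed known, is used in [13]. Elimination of models by testing their disagreements follows [11], and randomized exploration is used for convergence in mean in [12]. Geometric means of densities are classical in hypothesis testing [5].

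Sections 2 and 3 give the model and the assumptions. The exponents are introduced in Section 4, and a stabilizing policy is built in Section 5. Section 6 contains the adaptive policies and the main theorem. Section 7 gives two examples.

## 2. MARKOV CONTROL PROCESSES

The state space $X$ and the action space $A$ are Borel spaces. The sets $A(x)$ of admissible actions are nonempty, and $\mathbb K=\{(x,a):a\in A(x)\}$ is Borel. The functions $F$ and $c:\mathbb K\to[0,\infty)$ are Borel. The discount factor is $\alpha\in(0,1)$.

A *policy* chooses $a_t\in A(x_t)$ as a universally measurable function of the history $(x_0,a_0,\xi_0,\dots,\xi_{t-1},x_t)$ and of an auxiliary uniform random variable $\zeta$, independent of the disturbances. It is *nonrandomized* if it does not use $\zeta$. It is *state-based* if it uses only the states, the actions and $\zeta$. For a stationary policy $f$ we write $c(x,f)$ and $F(x,f,s)$ for the values at $a=f(x)$.

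Let $E^\pi_{x,\rho}$ denote expectation under the policy $\pi$, the initial state $x$ and the density $\rho$. Put

$$V_\rho(x):=\inf_\pi E^\pi_{x,\rho}\sum_{t\ge0}\alpha^tc(x_t,a_t).$$

Since $c\ge0$, the function $V_\rho$ is universally measurable and satisfies the optimality equation [2, Chapter 9]. When $V_\rho$ is finite, this equation says that the *discrepancy function*

$$\Phi_\rho(x,a):=c(x,a)+\alpha\int V_\rho[F(x,a,s)]\,\rho(s)\,ds-V_\rho(x)$$

satisfies $\inf_{a\in A(x)}\Phi_\rho(x,a)=0$ for every $x$.

**Definition 2.1.** [8, 19] A policy $\pi$, not depending on $\rho$, is *asymptotically discount optimal* if $E^\pi_{x,\rho}\Phi_\rho(x_t,a_t)\to0$ for all $x\in X$ and $\rho\in\mathcal P$.

## 3. ASSUMPTIONS AND PRELIMINARY RESULTS

Fix Borel functions $W:X\to[1,\infty)$ and $\varphi:\mathbb R^k\to[1,\infty)$, and a number $p\in[1,\infty)$. Write $\|\mu\|:=\int\varphi(s)|\mu(s)|\,ds$.

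**Assumption 3.1.**

a) For all $(x,a)\in\mathbb K$ and all $s$, we have $c(x,a)\le W(x)$ and $W[F(x,a,s)]\le\varphi(s)W(x)$.

b) $\mathcal P$ is a nonempty set of densities of finite norm, compact with respect to $\|\cdot\|$.

**Assumption 3.2.** There are $\beta\in(0,1)$ and $b<\infty$ such that, for every $\rho\in\mathcal P$ and $\delta>0$, some stationary policy $f=f_{\rho,\delta}$ satisfies, for all $x$,

$$c(x,f)+\alpha\int V_\rho[F(x,f,s)]\,\rho(s)\,ds\le V_\rho(x)+\delta W(x), \tag{3.1}$$

$$\int W^p[F(x,f,s)]\,\rho(s)\,ds\le\beta W^p(x)+b. \tag{3.2}$$

No stability of $f_{\rho,\delta}$ is assumed under densities other than $\rho$. The next assumption is used only to construct state-based policies.

**Assumption 3.3.** There are nonnegative Borel functions $\underline\rho,\overline\rho$ with $\underline\rho\le\rho\le\overline\rho$ a.e. for every $\rho\in\mathcal P$. Moreover, $\underline\rho>0$ a.e. on $\{\overline\rho>0\}$, and $\int\varphi^2\overline\rho\,ds<\infty$.

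**Remark 3.4.** Under the hypotheses of [8], the class $D_0$ of that paper is convex and satisfies Assumption 3.1 (Lemma B in the Appendix). Assumption 3.2 also holds, since (1.2) is valid for all actions and $\delta$-minimizers exist [2, Proposition 7.50].

Choose $R\ge1$ and $0<\gamma_0<\gamma<1$ with $\beta+bR^{-p}\le\gamma_0^p$. Put

$$X_0:=\{W\le R\},\qquad m:=\max_{\rho\in\mathcal P}\|\rho\|,\qquad B:=\frac1{1-\alpha}\Big(1+\frac{mR}{1-\gamma}\Big).$$

By (3.2), for $\mu\in\mathcal P$ and $f=f_{\mu,\delta}$,

$$\Big(\int W^p[F(x,f,s)]\,\mu(s)\,ds\Big)^{1/p}\le\gamma_0W(x),\qquad x\notin X_0. \tag{3.3}$$

Let $\tau_0:=\inf\{t\ge1:x_t\in X_0\}$ and $Y_t:=W(x_t)1\{\tau_0>t\}$. The letter $C$ denotes constants that may change from line to line. They do not depend on states, times, $\delta$, individual densities in $\mathcal P$, or the integer $n$ of Section 6.

**Lemma 3.5.** Suppose Assumptions 3.1 and 3.2 hold, and let $\rho,\mu\in\mathcal P$.

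a) If $\|\rho-\mu\|\le\gamma-\gamma_0$ and $f=f_{\mu,\delta}$, then $E^f_{x,\rho}W(x_t)\le(1-\alpha)BW(x)$ for all $x$, and $E^f_{x,\rho}Y_t\le C\gamma^t$ for $x\in X_0$.

b) $V_\rho\le BW$ and $0\le\Phi_\rho\le CW$.

c) $|V_\rho-V_\mu|\le C\|\rho-\mu\|W$ and $|\Phi_\rho-\Phi_\mu|\le C\|\rho-\mu\|W$.

*Proof.* a) By (3.3) and Assumption 3.1, the integral $\int W[F(x,f,s)]\rho(s)\,ds$ is at most $\gamma W(x)$ outside $X_0$ and at most $mR$ on $X_0$. Both bounds follow by iteration.

b) Apply a) with $\mu=\rho$ and use $c\le W$. This gives $V_\rho\le BW$, and then $\Phi_\rho\le(1+Bm)W$.

c) By b), we may assume $\|\rho-\mu\|\le\gamma-\gamma_0$. For $f=f_{\mu,\delta}$, inequality (3.1) gives

$$c(x,f)+\alpha\int V_\mu[F(x,f,s)]\,\rho(s)\,ds\le V_\mu(x)+(\delta+B\|\rho-\mu\|)W(x).$$

Iterating and using a), we get $V_\rho\le V_\mu+B(\delta+B\|\rho-\mu\|)W$. Let $\delta\to0$ and interchange $\rho$ and $\mu$. The bound for the discrepancy now follows from its definition. □

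## 4. CRITICAL EXPONENTS

In this section $\mathcal P$ is any nonempty $L_1$-compact family of densities.

Let $T$ be a Borel map from $\mathbb R^k$ to a Borel space, and let $T\mu$ be the image of the measure $\mu(s)\,ds$. Take $\mu_1,\dots,\mu_N\in\mathcal P$ and positive weights $w_i$ with sum 1. Let $q_i$ be the density of $T\mu_i$ with respect to a common dominating measure $\nu$. The *geometric mean* is the measure

$$dG^T_w:=\prod_iq_i^{w_i}\,d\nu .$$

It does not depend on $\nu$. When $T$ is the identity, we write $G_w=\prod_i\mu_i^{w_i}$ for its density.

We say that $\rho$ *$p$-dominates* $G^T_w$ if

$$\int g\,dG^T_w\le\Big(\int g^p(T(s))\,\rho(s)\,ds\Big)^{1/p}\quad\text{for all Borel }g\ge0. \tag{4.1}$$

**Definition 4.1.**

a) $\kappa(\mathcal P)$ is the infimum of those $p\ge1$ for which every $G_w$ is $p$-dominated by some $\rho\in\mathcal P$.

b) $\kappa^*(\mathcal P)$ is the infimum of those $p\ge1$ for which, given any $(\mu_i,w_i)$, a single $\rho\in\mathcal P$ $p$-dominates $G^T_w$ for all $T$.

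The infimum of the empty set is $\infty$. Clearly $\kappa\le\kappa^*$, and (4.1) becomes weaker as $p$ grows.

Finite infima are attained. Indeed, fix $(\mu_i,w_i)$, let $\rho_j$ satisfy (4.1) with exponent $p+1/j$, and pass to an $L_1$-convergent subsequence. The limit satisfies (4.1) with exponent $p$ for bounded $g$, and hence for all $g$.

Suppose that $T$ is the identity, $p>1$, and $G_w=0$ a.e. on $\{\rho=0\}$. By the duality of $L_p$-spaces, (4.1) is then equivalent to

$$\int G_w^{1+v}\rho^{-v}\,ds\le1,\qquad v:=\frac1{p-1}. \tag{4.2}$$

For $\Lambda>1$, the function $\chi(v):=\Lambda^v-\Lambda^{-1}-(1+v)\log\Lambda$ increases on $[0,\infty)$, and $\chi(0)<0<\chi(1)$. Let $v_\Lambda\in(0,1)$ be its root, and put $p_\Lambda:=1+1/v_\Lambda$.

**Proposition 4.2.**

a) Suppose $\mathcal P=\{\rho_\vartheta:\vartheta\in\Theta\}$, where $\Theta$ is convex and $\vartheta\mapsto\rho_\vartheta(s)$ is log-concave for every $s$. Then $\kappa=1$.

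b) If $\mathcal P$ consists of two distinct, mutually absolutely continuous laws, then $\kappa=\kappa^*=2$.

c) For the normal densities $\mathcal N(\vartheta,I)$ with $\vartheta$ in a compact set $\Theta\subset\mathbb R^k$,

$$\kappa=1+\sup\frac{\operatorname{dist}(\bar\vartheta,\Theta)^2}{\sum_iw_i|\vartheta_i-\bar\vartheta|^2}\le2,\qquad\bar\vartheta:=\sum_iw_i\vartheta_i .$$

The supremum is over finite weighted lists in $\Theta$, with $0/0:=0$. In particular, $\kappa=1$ if and only if $\Theta$ is convex.

d) Among the families in which $\rho\le\Lambda\mu$ for all members $\rho,\mu$, the supremum of $\kappa$ is exactly $p_\Lambda$. Moreover, $p_\Lambda\to2$ as $\Lambda\downarrow1$, and $p_\Lambda\sim\log\Lambda/\log\log\Lambda$ as $\Lambda\to\infty$.

**Proposition 4.3.**

a) $\kappa^*=1$ if and only if $\mathcal P$ is convex.

b) $\kappa^*$ is at most the number of elements of $\mathcal P$. Equality holds if $\mathcal P$ is linearly independent. In particular, $\kappa^*=\infty$ for every infinite linearly independent family.

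*Proof of Proposition 4.3.* We use the following form of Lyapunov's convexity theorem [7]. Given finitely many densities and a Borel function $h$ with $|h|\le1/2$, there is a Borel set $E$ such that each of these densities $\mu$ satisfies

$$\int_E\mu\,ds=\frac12+\int h\mu\,ds. \tag{4.3}$$

a) Put $\bar\mu=\sum_iw_i\mu_i$. The inequality between the means gives $G^T_w\le T\bar\mu$ for every $T$. Hence convex families have $\kappa^*=1$.

Conversely, suppose that $\rho$ 1-dominates every $G^T_w$ and $\rho\ne\bar\mu$. Choose a bounded $h$ with $\int h\bar\mu\,ds=0>\int h\rho\,ds$. Apply (4.3) to $\varepsilon h$ and the densities $\rho,\mu_1,\dots,\mu_N$, and take $T=1_E$. Then

$$G^T_w(\{1\})=\tfrac12+O(\varepsilon^2),\qquad T\rho(\{1\})=\tfrac12+\varepsilon\int h\rho\,ds .$$

For small $\varepsilon>0$ this contradicts (4.1). Thus $\kappa^*=1$ forces $\bar\mu\in\mathcal P$.

b) Let $\mathcal P$ have $N$ elements. After merging repetitions, some weight satisfies $w_i\ge1/N$. Hölder's inequality gives $\int g\,dG^T_w\le(\int g^{1/w_i}\,dT\mu_i)^{w_i}$. Hence $\kappa^*\le N$.

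Now let $\mathcal P$ be linearly independent. Take $N>p$ distinct members $\mu_i$ with equal weights, and let $\rho\in\mathcal P$ be arbitrary. There is $h$ with $|h|\le1/4$, $\int h\rho\,ds\ne0$, and $\int h\mu_i\,ds=0$ whenever $\mu_i\ne\rho$.

Take $T=1_E$ with $E$ from (4.3), and put $r_j=T\rho(\{j\})$ for $j=0,1$. Then $G^T_w(\{j\})=\frac12(2r_j)^{d}$, where $d=1/N$ if $\rho$ is one of the $\mu_i$, and $d=0$ otherwise. For $g(j)=(2r_j)^{-1/p}$, the right side of (4.1) equals 1. The left side is

$$\tfrac12(2r_0)^{d-1/p}+\tfrac12(2r_1)^{d-1/p}>1,$$

by strict convexity, since $d<1/p$ and $r_0\ne r_1$. □

*Proof of Proposition 4.2.* a) If $\mu_i=\rho_{\vartheta_i}$, then $G_w\le\rho_{\bar\vartheta}$.

b) The upper bound follows from Proposition 4.3 b). For equal weights and $1<p<2$, the integral (4.2) with $\rho=\mu_1$ is $\int(\mu_2/\mu_1)^{(1+v)/2}\mu_1\,ds$. Since $v>1$, it exceeds 1 by Jensen's inequality. The same holds for $\rho=\mu_2$.

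c) Put $\Sigma=\sum_iw_i|\vartheta_i-\bar\vartheta|^2$. Then $G_w=e^{-\Sigma/2}\rho_{\bar\vartheta}$, and the integral (4.2) with $\rho=\rho_\vartheta$ equals

$$\exp\Big\{\frac{1+v}2\big(v|\vartheta-\bar\vartheta|^2-\Sigma\big)\Big\}.$$

So domination means $|\vartheta-\bar\vartheta|^2\le(p-1)\Sigma$, which gives the formula. Some $\vartheta_i$ satisfies $|\vartheta_i-\bar\vartheta|^2\le\Sigma$, so $\kappa\le2$.

d) Put $L=\log\Lambda$, $v=v_\Lambda$ and $h(y)=e^y-e^{-vy}-(1+v)y$. We have $h(0)=h'(0)=0$, and $h''$ is increasing. Therefore $h(y)/y^2=\int_0^1(1-r)h''(ry)\,dr$ is increasing. Since $h(-L)=-\chi(v)=0$, it follows that $h\ge0$ on $[-L,\infty)$.

On the common support of the family, put $y_i=\log(\mu_i/G_w)$. Then $y_i\ge-L$ and $\sum_iw_iy_i=0$. The inequality $\sum_iw_ih(y_i)\ge0$ becomes

$$\sum_iw_iG_w^{1+v}\mu_i^{-v}\le\sum_iw_i\mu_i .$$

Integrating, we see that some $\mu_i$ satisfies (4.2). Thus $\kappa\le p_\Lambda$.

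For sharpness, divide $[0,1]$ into $N$ equal intervals. Let $\mu_i$ be proportional to $\Lambda^{-1}$ on the $i$th interval and to 1 on the others, and let $\mathcal P=\{\mu_1,\dots,\mu_N\}$. For equal weights, any $i$ and any fixed $v>0$,

$$\int G_w^{1+v}\mu_i^{-v}\,ds=\Lambda^{-(1+v)/N}\,\frac{1+(\Lambda^v-1)/N}{1+(\Lambda^{-1}-1)/N}=1+\frac{\chi(v)}N+O(N^{-2}).$$

If $1<p<p_\Lambda$, then $\chi(1/(p-1))>0$, and (4.2) fails for large $N$.

As $L\downarrow0$, we have $\chi(v)=L^2(v^2-1)/2+O(L^3)$ uniformly on $[0,1]$, so $v_\Lambda\to1$. The other limit follows from $L\le e^{v_\Lambda L}\le2L+1$. □

**Remark 4.4.** Distinct exponential functions are linearly independent. Hence $\kappa^*=\infty$ for every infinite family in Proposition 4.2 c). The same holds for the densities on $[0,1]$ proportional to $e^{\vartheta s}$, $|\vartheta|\le\varepsilon$, although their ratios are close to 1 for small $\varepsilon$.

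## 5. ESTIMATION AND STABILIZATION

Throughout this section Assumptions 3.1 and 3.2 hold. We treat two cases together.

- **Case I.** $p\ge\kappa(\mathcal P)$. The controller observes $y_t=T(\xi_t)$, where $T$ is the identity.
- **Case II.** $p\ge\kappa^*(\mathcal P)$ and Assumption 3.3 holds. The controller observes $y_t=x_{t+1}=T(\xi_t)$, where $T=F(x_t,a_t,\cdot)$.

In Case I we also use density estimators with the following property. Such estimators always exist, by Lemma A in the Appendix.

**Assumption 5.1.** The estimators $\rho_t$ are Borel functions of $\xi_0,\dots,\xi_{t-1}$ with values in a countable subset of $\mathcal P$. For every $\varepsilon>0$, the quantity $\sup_{\rho\in\mathcal P}P_\rho(\|\rho_t-\rho\|>\varepsilon)$ decays exponentially in $t$.

For $\eta\in(0,1]$, in the notation of Section 4, define the power mean

$$dS^T_w:=\Big(\sum_iw_iq_i^\eta\Big)^{1/\eta}d\nu .$$

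In the next lemma it is essential that $\eta$ is chosen before the list of densities.

**Lemma 5.2.** In either case, for every $\varepsilon>0$ there is $\eta\in(0,1]$ with the following property. For each list $\mu_1,\dots,\mu_N\in\mathcal P$ there is a Borel map $w\mapsto\rho_w\in\mathcal P$, with finitely many values, such that

$$\int g\,dS^T_w\le\Big(\int g^p(T(s))\,\rho_w(s)\,ds\Big)^{1/p}+\varepsilon \tag{5.1}$$

for every observation map $T$ of that case and every Borel $g\ge0$ with $g\circ T\le\varphi$.

*Proof.* *Case I.* Choose an integer $J$ with $2m/\sqrt J\le\varepsilon$, and put $\eta=2^{-J}$. The functions $S_j=(\sum_iw_i\mu_i^{2^{-j}})^{2^j}$ decrease with $j$, and $\|S_0\|\le m$. Hence $\|S_j-S_{j+1}\|\le m/J$ for some $j<J$.

Put $n=2^j$. Draw $i_1,\dots,i_n$ independently from $w$, and let $G=(\mu_{i_1}\cdots\mu_{i_n})^{1/n}$. Pointwise in $s$, we have $EG=S_j$ and $E\sqrt G=\sqrt{S_{j+1}}$. Therefore

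$$E\int\varphi\,\big(\sqrt G-\sqrt{S_{j+1}}\big)^2ds=\|S_j-S_{j+1}\|\le m/J .$$

Also, $(S_J-G)^+\le2\sqrt{S_{j+1}}\,|\sqrt{S_{j+1}}-\sqrt G|$. By the Cauchy–Schwarz inequality, some realization of $G$ satisfies

$$\int\varphi\,(S_J-G)^+ds\le 2m/\sqrt J\le\varepsilon. \tag{5.2}$$

There are finitely many tuples of length at most $2^J$. For each of them fix a member of $\mathcal P$ that $p$-dominates its geometric mean. Let $\rho_w$ be the member attached to the first tuple satisfying (5.2). This choice is Borel, because the integral in (5.2) is continuous in $w$. Now (4.1) and (5.2) give (5.1).

*Case II.* Take $\nu=T\overline\rho$ and $\underline q=dT\underline\rho/d\nu$, so that $\underline q\le q_i\le1$. For $L>0$, the set $E=T^{-1}\{\underline q<e^{-L}\}$ satisfies

$$\int_E\underline\rho\,ds\le e^{-L}\int\overline\rho\,ds .$$

The finite measure $\varphi\overline\rho\,ds$ is absolutely continuous with respect to $\underline\rho\,ds$. We can therefore choose $L$, independently of $T$, so that $\int_E\varphi\overline\rho\,ds\le\varepsilon/2$. The set $\{\underline q<e^{-L}\}$ then contributes at most $\varepsilon/2$ to the left side of (5.1).

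Take a finite $\eta$-net, in the $\ell_1$-distance, of the positive weight vectors. Let $w'$ be its first point within distance $\eta$ of $w$. On $\{\underline q\ge e^{-L}\}$ we have $\log q_i\in[-L,0]$, and Hoeffding's lemma gives

$$\Big(\sum_iw_iq_i^\eta\Big)^{1/\eta}\le e^{\eta L^2/8}\prod_iq_i^{w_i}\le e^{\eta(L^2/8+L)}\prod_iq_i^{w'_i}.$$

Choose $\eta$ so small that $(e^{\eta(L^2/8+L)}-1)\|\overline\rho\|\le\varepsilon/2$. Then $\int g\,dS^T_w\le\int g\,dG^T_{w'}+\varepsilon$. Take for $\rho_w$ the density that Definition 4.1 b) provides for $w'$. □

**Proposition 5.3.** In either case there is a nonrandomized policy $\sigma$, state-based in Case II, such that

$$E^\sigma_{x,\rho}\big[W(x_t);\ x_0,\dots,x_{t-1}\notin X_0\big]\le C\gamma^tW(x)$$

for all $x\in X$, $\rho\in\mathcal P$ and $t\ge0$.

*Proof.* Put $\varepsilon=(\gamma-\gamma_0)/3$ and take $\eta$ from Lemma 5.2. Next choose $\omega\in(0,1)$ with

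$$(1-\omega)^{-1/\eta}(\gamma_0+\varepsilon)\le\gamma_0+2\varepsilon .$$

Finally, let $\mu_1,\dots,\mu_N$ be an $\varepsilon\omega^{1/\eta}$-net of $\mathcal P$.

The policy keeps a weight vector $w_t$, with $w_0$ uniform. At time $t$ it takes the action prescribed by $f_{\rho_{w_t},1}$. After observing $y_t$ it sets

$$w_{t+1}(i)=w_t(i)\,r_i(y_t),\qquad r_i:=\omega+(1-\omega)\frac{q_i^\eta}{\sum_jw_t(j)q_j^\eta}.$$

The fraction is taken to be 1 when its denominator vanishes. In Case I, $q_i=\mu_i$. In Case II, $q_i$ is a version of $dT\mu_i/dT\overline\rho$ that is jointly Borel in the state, the action and the observation; such versions exist on Borel spaces.

The weights remain positive with sum 1, and

$$r_i^{-1/\eta}\le\omega^{-1/\eta},\qquad r_i^{-1/\eta}q_i\le(1-\omega)^{-1/\eta}\Big(\sum_jw_t(j)q_j^\eta\Big)^{1/\eta}. \tag{5.3}$$

Given $\rho$, fix $i$ with $\|\rho-\mu_i\|\le\varepsilon\omega^{1/\eta}$, and put $U_t=W(x_t)\,w_t(i)^{-1/\eta}$. Condition on a history with $x_t\notin X_0$. Then $W(x_{t+1})/W(x_t)=g(y_t)$ for a function $g$ with $g\circ T\le\varphi$. By (5.3), (5.1) and (3.3), the conditional expectation of $U_{t+1}/U_t$ is

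$$\begin{aligned}\int g\,r_i^{-1/\eta}\,dT\rho&\le\int g\,r_i^{-1/\eta}\,dT\mu_i+\omega^{-1/\eta}\|\rho-\mu_i\|\\&\le(1-\omega)^{-1/\eta}\int g\,dS^T_{w_t}+\varepsilon\\&\le(1-\omega)^{-1/\eta}(\gamma_0+\varepsilon)+\varepsilon\le\gamma .\end{aligned}$$

Iterate, and use $W(x_t)\le U_t$ and $U_0=N^{1/\eta}W(x)$. □

## 6. ADAPTIVE POLICIES

We define a policy $\pi^*$ in Case I and a policy $\bar\pi$ in Case II. Put $\theta:=\gamma^{-1/2}$.

Both policies follow $\sigma$ until the state is in $X_0$. The remaining time is divided into cycles, each of which starts in $X_0$. A cycle is specified by a stationary policy $f$, an integer $n\ge1$, and one of two types.

- A *working cycle* $(f,n)$ applies $f$ until the next visit to $X_0$, but for at most $n$ steps.
- A *trial cycle* $(f,n)$ applies $f$ for exactly $n$ steps.

If the state is then outside $X_0$, the cycle continues with $\sigma$, started afresh, until $X_0$ is reached. By Proposition 5.3, every cycle ends almost surely.

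**Definition 6.1.** Using Assumption 5.1, fix $d>0$ so that

$$(\theta m)^{du}\sup_{\rho\in\mathcal P}P_\rho(\|\rho_u-\rho\|>\gamma-\gamma_0)$$

decays exponentially in $u$. Under the policy $\pi^*$, a cycle starting at time $u$ is the working cycle $(f_{\rho_u,2^{-u}},\lfloor du\rfloor+1)$.

In Case II the states need not identify $\rho$, so estimation is replaced by tests at levels $n=1,2,\dots$. Put $\varepsilon_n=(\alpha/(2\theta))^n$, choose $H_n\ge n$ with $\alpha^{H_n}\le\varepsilon_n$, and set

$$e_n:=2^{-n}(\theta m)^{-H_n},\qquad Z_n:=\sum_{j<H_n}\alpha^jc(x_j,a_j)+\alpha^{H_n}BW(x_{H_n}).$$

For an initial state in $X_0$, both $Y_n$ and $Z_n$ are at most $C\prod_{j<H_n}\varphi(\xi_j)$. By Assumption 3.3, their second moments are bounded by a constant $K_n$. Changing the density of one disturbance at a time shows that their means are Lipschitz in the density, uniformly in the initial state and the policy.

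Hence there is a finite set $\mathcal P_n\subset\mathcal P$ in which every $\rho\in\mathcal P$ has a *representative* $\rho'$ satisfying

$$\|\rho-\rho'\|\le\varepsilon_n,\qquad|E^f_{x,\rho}Z-E^f_{x,\rho'}Z|\le\varepsilon_n \tag{6.1}$$

for all stationary $f$, all $x\in X_0$ and $Z\in\{Y_n,Z_n\}$. Put $\mathbb F_n=\{f_{\mu,\varepsilon_n}:\mu\in\mathcal P_n\}$, and fix an integer $M_n\ge2|\mathcal P_n|K_n/(\varepsilon_n^2e_n)$.

Level $n$ keeps a set of *survivors*, initially $\mathcal P_n$. A *dispute* at $x$ consists of an ordered pair $(\mu,\mu')$ of survivors, a policy $f\in\mathbb F_n$ and a variable $Z\in\{Y_n,Z_n\}$ such that

$$E^f_{x,\mu}Z-E^f_{x,\mu'}Z>4\varepsilon_n .$$

To *test* the dispute, run the trial cycle $(f,H_n)$ and evaluate $Z$ on it. Record for the pair the score $Z-\frac12(E^f_{x,\mu}Z+E^f_{x,\mu'}Z)$. When the pair has $M_n$ scores, delete $\mu'$ if their sum is nonnegative, and delete $\mu$ otherwise.

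At least one survivor always remains, and level $n$ performs at most $M_n|\mathcal P_n|^2$ tests. All finite sets above are ordered once and for all.

**Definition 6.2.** Under the policy $\bar\pi$, suppose a cycle starts at time $u$. Let $n=n_u$ be the largest integer in $\{0,\dots,u\}$ such that levels $1,\dots,n$ have no dispute at $x_u$.

a) If $n<u$, then with probability $e_{n+1}$ the first dispute of level $n+1$ is tested.

b) If no test is made, the cycle is the working cycle $(f_{\mu,\varepsilon_n},n)$, where $\mu$ is the first survivor of level $n$. For $n=0$, a fixed working cycle $(f,1)$ is used.

**Theorem 6.3.** Let $\mathcal P$ be a nonempty $L_1$-compact family of densities, let $\alpha\in(0,1)$, and let $1\le p<\infty$.

a) Suppose $p\ge\kappa(\mathcal P)$. In every model satisfying Assumptions 3.1 and 3.2, the nonrandomized policy $\pi^*$ is asymptotically discount optimal, uniformly in $\rho$. More precisely, for estimators satisfying Assumption 5.1 there are $C<\infty$ and $r<1$ such that

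$$E^{\pi^*}_{x,\rho}\Phi_\rho(x_t,a_t)\le C\Big[r^tW(x)+\max_{t/2\le u\le t}E_\rho\|\rho_u-\rho\|\Big]. \tag{6.2}$$

b) Suppose $p\ge\kappa^*(\mathcal P)$. In every model satisfying Assumptions 3.1–3.3, the randomized state-based policy $\bar\pi$ is asymptotically discount optimal.

c) Suppose $p<\kappa(\mathcal P)$. There are a model satisfying Assumptions 3.1 and 3.2, with finite $A$ and constant $\varphi$, and an initial state $x$, such that every policy $\pi$ satisfies

$$\limsup_{t\to\infty}\big[E^\pi_{x,\rho}\Phi_\rho(x_t,a_t)\big]^{1/t}>1 \tag{6.3}$$

for some $\rho\in\mathcal P$. If $p<\kappa^*(\mathcal P)$, the same holds for state-based policies. Randomization is allowed in both statements.

**Remark 6.4.** Since $\varphi$ is constant in c), that model also satisfies Assumption 3.3 whenever $\mathcal P$ has integrable lower and upper envelopes with the same support. For such families b) and c) are exact converses. Parts a) and c) are exact converses for every $L_1$-compact family.

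The proof rests on two lemmas. For a cycle that starts at time $u$ and has length $\tau$, define its *loss* to be

$$\sum_{j<\tau}\theta^j\Phi_\rho(x_{u+j},a_{u+j}).$$

Let $\mathcal L$ be the conditional expectation of the loss, given the past and the choice of the cycle. Let $\ell_u$ be the expected loss of the cycle starting at $u$, the loss being zero if no cycle starts then.

**Lemma 6.5.** In Cases I and II the following hold.

a) Every cycle $(f,n)$ has $\mathcal L\le C(\theta m)^n$.

b) A working cycle $(f,n)$ starting at the state $x$ has

$$\mathcal L\le\sum_{j<n}\theta^jE^f_{x,\rho}\big[\Phi_\rho(x_j,a_j);\tau_0>j\big]+C\theta^nE^f_{x,\rho}Y_n .$$

c) For $\pi\in\{\pi^*,\bar\pi\}$,

$$E^\pi_{x,\rho}\Phi_\rho(x_t,a_t)\le C\gamma^tW(x)+\sum_{u\le t}\theta^{u-t}\ell_u .$$

*Proof.* Suppose $\sigma$ is started at step $n$ of the cycle, in a state $x'$. By Lemma 3.5 b) and Proposition 5.3, the remaining expected loss is at most

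$$C\sum_{i\ge0}\theta^{n+i}\gamma^iW(x')\le C\theta^nW(x').$$

This proves b). It also gives a), because the conditional mean of $W(x_{u+j})$ is at most $Rm^j$. For c), note that time $t$ belongs either to the initial run of $\sigma$ or to a cycle that starts at some $u\le t$. □

The second lemma builds a discounted model from prescribed growth factors. Its cost is chosen so that optimal actions are stable in the $p$th moment, whatever the value of $\alpha$.

**Lemma 6.6.** Let $\mathcal P$ be $L_1$-compact. Let $g_a\ge0$, $a\in A$, be finitely many bounded Borel functions with $\min_a\int g_a^p\rho\,ds<1$ for each $\rho\in\mathcal P$. Define a model on $X=[0,\infty)^2$, with $A(x)=A$, by

$$F((z,z'),a,s)=\big(zg_a(s),\ z\psi(g_a(s))\big),\qquad c((z,z'),a)=z',$$

where $\psi(r):=1-\alpha r+\alpha(r^p-1)/p$.

a) When $z>0$, every action $a$ that is optimal for $\rho$ satisfies

$$1-\int g_a^p\rho\,ds\ge(1-\alpha)\Big(1-\min_{a'}\int g_{a'}^p\rho\,ds\Big).$$

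b) Assumptions 3.1 and 3.2 hold for a suitable $W$ and a constant $\varphi$.

c) For $x=(1,0)$ and any policy $\pi$, the inequality $\limsup_t(E^\pi_{x,\rho}z_t)^{1/t}>1$ implies (6.3).

*Proof.* Since $(r^p-1)/p\ge r-1$, we have $\psi\ge1-\alpha$. Fix $\rho$, and put

$$d_1(a)=\int g_a\rho\,ds-1,\qquad d_p(a)=\frac1p\Big(\int g_a^p\rho\,ds-1\Big),\qquad d_*=\min_ad_p(a).$$

Then $d_1(a)\le d_p(a)$ and $d_*<0$.

By homogeneity, $V_\rho(z,z')=z'+\alpha vz$ for a constant $v\ge1-\alpha$. Using at all times an action $a$ with $d_p(a)=d_*$, we obtain

$$v\le\frac{\int\psi(g_a)\rho\,ds}{1-\alpha\int g_a\rho\,ds}=1+\frac{\alpha d_*}{1-\alpha\int g_a\rho\,ds}\le1+\alpha d_*<1. \tag{6.4}$$

For every action $a$, direct substitution gives

$$\begin{aligned}\Phi_\rho((z,z'),a)&=\alpha z\big[(1-\alpha)(1-v)+\alpha d_p(a)-\alpha(1-v)d_1(a)\big]\\&\ge\alpha z\big[(1-\alpha)(1-v)+\alpha v\,d_p(a)\big].\end{aligned} \tag{6.5}$$

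a) For an optimal action the left side of (6.5) is zero. Together with (6.4), this gives $v\,d_p(a)\le(1-\alpha)d_*<0$. Since $0<v<1$, we get $d_p(a)\le(1-\alpha)d_*$.

b) By the equality in (6.5), each $\rho$ has an action that is optimal at all states. By a) and compactness, these actions satisfy $\int g_a^p\rho\,ds\le\beta_1$ for a common $\beta_1\in(0,1)$.

Let $K$ bound all the functions $g_a$ and $\psi(g_a)$. Choose $H$ so that $\beta:=\beta_1+K^p/H<1$, and put

$$W^p(z,z')=1+Hz^p+(z')^p .$$

Then $c\le W$, and (3.2) holds with $b=1$. The growth bound holds with $\varphi^p=1+K^p+K^p/H$.

c) By (6.5), $\Phi_\rho\ge\alpha^2v\,z\,d_1(a)$. Hence

$$\sum_{t<n}E^\pi_{x,\rho}\Phi_\rho(x_t,a_t)\ge\alpha^2v\,\big(E^\pi_{x,\rho}z_n-1\big),$$

which proves the assertion. □

*Proof of Theorem 6.3.* a) Consider a cycle starting at time $u$, and put $n=\lfloor du\rfloor+1$ and $f=f_{\rho_u,2^{-u}}$. By (3.1) and Lemma 3.5 c),

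$$\Phi_\rho(x,f(x))\le(2^{-u}+C\|\rho_u-\rho\|)W(x).$$

If $\|\rho_u-\rho\|\le\gamma-\gamma_0$, then Lemmas 3.5 a) and 6.5 b) give

$$\mathcal L\le C\big(2^{-u}+\|\rho_u-\rho\|+\theta^{-n}\big).$$

On the complementary event we use Lemma 6.5 a) and the choice of $d$. Altogether, $\ell_u\le C(r^u+E_\rho\|\rho_u-\rho\|)$ for some $r<1$.

Split the sum in Lemma 6.5 c) at $u=t/2$. Since $\|\rho_u-\rho\|\le2m$, this gives (6.2), possibly with a larger $r<1$. By Assumption 5.1, the right side of (6.2) tends to zero uniformly in $\rho$.

b) Fix $\rho$ and the initial state. By Lemma 6.5 c), it suffices to show that $\ell_u\to0$.

*Step 1: representatives are rarely deleted.* Let $\rho'$ be the representative of $\rho$ at level $n$. By (6.1), every score of a pair $(\rho',\mu)$ has conditional mean at least $\varepsilon_n$. Every score of a pair $(\mu,\rho')$ has conditional mean at most $-\varepsilon_n$.

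The centered scores of a fixed pair are martingale differences, and there are at most $M_n$ of them. Their sum therefore has second moment at most $M_nK_n$. This pair can cause the deletion of $\rho'$ only if the sum has absolute value at least $M_n\varepsilon_n$. By Chebyshev's inequality and a union bound,

$$P(\rho'\text{ is ever deleted at level }n)\le\frac{2|\mathcal P_n|K_n}{M_n\varepsilon_n^2}\le e_n. \tag{6.6}$$

*Step 2: without a dispute the loss is small.* Consider a working cycle of level $n\ge1$ that starts at a state $x\in X_0$ while $\rho'$ still survives. Let $\mu$ be the chosen survivor, and put $f=f_{\mu,\varepsilon_n}$ and $f'=f_{\rho',\varepsilon_n}$.

For any $\tilde\rho\in\mathcal P$ and any stationary $\tilde f$, telescoping gives

$$E^{\tilde f}_{x,\tilde\rho}Z_n=V_{\tilde\rho}(x)+\sum_{j<H_n}\alpha^jE^{\tilde f}_{x,\tilde\rho}\Phi_{\tilde\rho}(x_j,a_j)+\alpha^{H_n}E^{\tilde f}_{x,\tilde\rho}(BW-V_{\tilde\rho})(x_{H_n}). \tag{6.7}$$

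The last two terms are nonnegative. When $\tilde f=f_{\tilde\rho,\varepsilon_n}$, they are at most $C\varepsilon_n$, by (3.1) and Lemma 3.5 a).

Level $n$ has no dispute at $x$. Using this together with (6.1), (6.7) and Lemma 3.5 c), we obtain

$$\begin{aligned}E^f_{x,\rho}Z_n&\le E^f_{x,\mu}Z_n+5\varepsilon_n\le V_\mu(x)+C\varepsilon_n\le E^{f'}_{x,\mu}Z_n+C\varepsilon_n\\&\le E^{f'}_{x,\rho'}Z_n+C\varepsilon_n\le V_{\rho'}(x)+C\varepsilon_n\le V_\rho(x)+C\varepsilon_n .\end{aligned}$$

Applying (6.7) to $(\rho,f)$ now gives $\sum_{j<n}\alpha^jE^f_{x,\rho}\Phi_\rho(x_j,a_j)\le C\varepsilon_n$. In the same way,

$$E^f_{x,\rho}Y_n\le E^f_{x,\mu}Y_n+5\varepsilon_n\le C\gamma^n+5\varepsilon_n .$$

By Lemma 6.5 b) and the definition of $\varepsilon_n$,

$$\mathcal L\le C(2^{-n}+\theta^{-n}). \tag{6.8}$$

*Step 3: each level is eventually passed.* Let $P_{u,n}$ be the probability that a cycle starts at time $u$ with $n_u=n$. Counting the tests of level $n+1$ gives

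$$e_{n+1}\sum_{u>n}P_{u,n}\le M_{n+1}|\mathcal P_{n+1}|^2 .$$

Hence $P_{u,n}\to0$ as $u\to\infty$, for each $n$.

By Lemma 6.5 a), tests of level $n+1$ contribute at most $C2^{-n}P_{u,n}$ to $\ell_u$. For working cycles, we use (6.8) if the representative survives, and Lemma 6.5 a) with (6.6) otherwise. Lemma 6.5 a) also covers $n=0$. With $e_0:=1$, we get

$$\ell_u\le C\sum_{n\ge0}\Big[(2^{-n}+\theta^{-n})P_{u,n}+(\theta m)^n\min\{P_{u,n},e_n\}\Big].$$

The $n$th term is at most $2^{1-n}+\theta^{-n}$ and tends to zero as $u\to\infty$. By dominated convergence, $\ell_u\to0$.

c) We prove both statements together. For the first one, all maps $T$ below are the identity.

By Definition 4.1, there are $(\mu_i,w_i)_{i\le N}$ such that every $\rho\in\mathcal P$ violates (4.1) for some $T$ and some test function. After truncation and scaling, the test function is a bounded $h\ge0$ with

$$\int h\,dG^T_w>1>\int h^p(T(s))\,\rho(s)\,ds .$$

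The second inequality persists in an $L_1$-neighbourhood of $\rho$. By compactness, there are finitely many pairs $(T_a,h_a)$ such that the functions $g_a=h_a\circ T_a$ satisfy the hypothesis of Lemma 6.6, and

$$\Gamma:=\min_a\int h_a\,dG^{T_a}_w>1 .$$

Take the model of that lemma, with $x=(1,0)$.

Fix a policy of the relevant kind and a value of $\zeta$. The action $a_t$ is then a function of $y_j=T_{a_j}(\xi_j)$, $j<t$, because these variables determine the states. Let $q_{i,a}$ be the density of $T_a\mu_i$ with respect to $\nu_a=\sum_iT_a\mu_i$. The inequality between the means gives

$$\begin{aligned}\sum_iw_iE^\pi_{x,\mu_i}[z_t\mid\zeta]&=\int\!\cdots\!\int\prod_{j<t}h_{a_j}(y_j)\,\sum_iw_i\prod_{j<t}q_{i,a_j}(y_j)\ \nu_{a_{t-1}}(dy_{t-1})\cdots\nu_{a_0}(dy_0)\\&\ge\int\!\cdots\!\int\prod_{j<t}h_{a_j}(y_j)\ G^{T_{a_{t-1}}}_w(dy_{t-1})\cdots G^{T_{a_0}}_w(dy_0)\ \ge\ \Gamma^t .\end{aligned}$$

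After averaging over $\zeta$, some $i$ satisfies $E^\pi_{x,\mu_i}z_t\ge\Gamma^t$ for infinitely many $t$. Lemma 6.6 c) completes the proof. □

## 7. EXAMPLES

The first example shows that above the critical exponent it is still not enough to project an estimator in $L_q$, as is done in [8].

**Proposition 7.1.** For every $p\ge1$, $q>1$ and $\alpha\in(0,1)$ there is a model satisfying Assumptions 3.1 and 3.2, in which $\mathcal P$ is a segment, with the following property. The policy that acts optimally for the $L_q$-projection of a consistent histogram estimator onto $\mathcal P$ satisfies (6.3) for some $\rho\in\mathcal P$ and some $x$.

*Proof.* For $\vartheta\in[0,1]$, let $\rho_\vartheta$ take the values $(1-\vartheta)/2$, $1/2$ and $\vartheta/2$ on three disjoint unit intervals $I_1,I_2,I_3$.

Apply Lemma 6.6 with two actions. Let $g_1\equiv r$, where $1-(1-\alpha)(1-2^{-p})<r^p<1$. Let $g_2=2^{12}$ on $I_3$ and $g_2=1/2$ elsewhere. By Lemma 6.6 a), only action 2 is optimal for $\rho_0$.

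Suppose $n_i$ of the first $t$ disturbances fall in $I_i$. The $L_q$-projection of the histogram on these intervals has parameter $\frac12+(n_3-n_1)/t$, truncated to $[0,1]$. This parameter is zero as long as the disturbances follow the periodic pattern $I_1,I_1,I_1,I_3$.

Under $\rho_{1/2}$, the pattern lasts for $n$ periods with probability $2^{-8n}$. On that event, starting from $(1,0)$, we have $z_{4n}\ge2^{9n}$ whatever the first action is. Thus $Ez_{4n}\ge2^n$, and Lemma 6.6 c) applies. □

The second example is a single-server queue whose service modes may be unstable. The waiting times satisfy

$$x_{t+1}=(x_t+h(a_t,\xi_t))^+,$$

where $A$ is finite and $h(a,\xi_t)$ is the service time in mode $a$ minus the interarrival time. Let $c(x,a)=e^{\lambda x}+c_0(a)$, with $\lambda>0$ and $0\le c_0\le\bar c$. Put

$$W(x)=(1+\bar c)e^{\lambda x},\qquad\varphi(s)=\max\{1,\max_ae^{\lambda h(a,s)}\},\qquad\Psi_\rho(a)=\int e^{\lambda h(a,s)}\rho(s)\,ds .$$

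**Proposition 7.2.** Suppose Assumption 3.1 b) holds and $\Psi_\rho^*:=\min_a\Psi_\rho(a)<1$ for every $\rho\in\mathcal P$. Then Assumptions 3.1 and 3.2 hold with $p=1$.

*Proof.* Assumption 3.1 a) is immediate. The mean of $e^{\lambda x_{t+1}}$, given $x_t=x$ and $a_t=a$, lies between $\Psi_\rho(a)e^{\lambda x}$ and $\Psi_\rho(a)e^{\lambda x}+1$. With $v=(1-\alpha\Psi^*_\rho)^{-1}$, it follows that

$$ve^{\lambda x}\le V_\rho(x)\le ve^{\lambda x}+C_0,\qquad C_0=\frac{\bar c}{1-\alpha}+\frac\alpha{(1-\alpha)^2}.$$

An action $a$ that is optimal at $x$ therefore satisfies $(1+\alpha v\Psi_\rho(a))e^{\lambda x}\le ve^{\lambda x}+C_0$. This gives

$$\Psi_\rho(a)e^{\lambda x}\le\Psi^*_\rho e^{\lambda x}+C_0/\alpha. \tag{7.1}$$

Hence (3.2) holds with $\beta=\max_\rho\Psi^*_\rho$, which is less than 1 by compactness. □

For instance, let $\xi_t$ have independent exponential coordinates $(s_0,s_1,s_2)$ with rates $1$, $\vartheta$ and $3-\vartheta$, where $\vartheta\in[1/2,5/2]$ is unknown. Take $h(a,s)=s_a-s_0$ for $a=1,2$, and $\lambda<1/2$. Each mode makes the queue transient for some $\vartheta$, so [8] does not apply.

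A mode with rate $r$ has $\Psi_\rho=r/((1+\lambda)(r-\lambda))$, which is less than 1 exactly when $r>1+\lambda$. The faster mode always has $r\ge3/2$, and the family is compact by dominated convergence. By Proposition 4.2 a), $\kappa=1$. Thus Theorem 6.3 a) applies when $\xi_t$ is observed.

Suppose instead that only the waiting times are observed, that $\vartheta$ takes one of $N\ge2$ known values, and that $N\lambda<1/2$. By (7.1), for large $x$ an optimal mode has rate at least $3/2>1+N\lambda$. Since $\varphi^N$ is integrable under each density, Assumption 3.2 holds with $p=N$. Assumption 3.3 holds with the minimum and the maximum of the densities. As $\kappa^*\le N$, Theorem 6.3 b) applies.

## 8. CONCLUDING REMARKS

The exponents $\kappa$ and $\kappa^*$ are exact for the class of all models driven by a given family. A particular model may admit an asymptotically discount optimal policy under a smaller exponent.

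The negative results concern the expected discrepancy, as in Definition 2.1, and make no claim about almost sure behaviour. The policies use finite nets of $\mathcal P$, and we have not tried to make them computationally efficient. No rate is claimed in Theorem 6.3 b), and we do not know whether Assumption 3.3 can be dropped there.

## APPENDIX

**Lemma A.** Under Assumption 3.1 b), there are estimators satisfying Assumption 5.1.

*Proof.* Let $\mu_1,\mu_2,\dots$ be dense in $\mathcal P$. Let $\mathcal A_t$ consist of the sets $\{\mu_i>\mu_j\}$ with $i,j\le t$, and put

$$\Delta_t(\mu)=\max_{E\in\mathcal A_t}\Big|\int_E\mu\,ds-\frac1t\sum_{u<t}1_E(\xi_u)\Big|.$$

Let $\rho_0=\mu_1$. For $t\ge1$, let $\rho_t$ be the first minimizer of $\Delta_t$ among $\mu_1,\dots,\mu_t$. The minimum distance inequality [6, Chapter 6] states that

$$\|\rho_t-\rho\|_{L_1}\le3\min_{i\le t}\|\mu_i-\rho\|_{L_1}+4\Delta_t(\rho).$$

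The first term tends to zero uniformly in $\rho$, by compactness. Hoeffding's inequality gives $P_\rho(\Delta_t(\rho)>\varepsilon)\le2t^2e^{-2t\varepsilon^2}$.

The identity map from $(\mathcal P,\|\cdot\|)$ to $(\mathcal P,\|\cdot\|_{L_1})$ is a continuous bijection of compact metric spaces. Its inverse is therefore uniformly continuous, which gives the bound in the norm $\|\cdot\|$. □

In [8] one has $q\in(1,2)$ and $\int\varphi^2\overline\rho^{\,2-q}ds<\infty$. The class $D_0$ consists of the densities $\mu\in L_q$ such that $\mu\le\overline\rho$, $\|\mu(\cdot+z)-\mu\|_{L_q}\le L|z|^{1/q}$ for all $z$, and (1.2) holds for all actions. All constants here are fixed.

**Lemma B.** The class $D_0$ is convex, and compact in the norm $\|\cdot\|$.

*Proof.* Convexity is clear. Let $K$ be the uniform density on the unit ball. For $\mu\in D_0$,

$$\|\mu\|_{L_q}\le\|\mu-\mu*K\|_{L_q}+\|\mu*K\|_{L_q}\le L+\|K\|_{L_q}.$$

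By the Kolmogorov–Riesz criterion, $D_0$ is relatively compact in $L_q$ on every ball.

As in [8, Appendix], the Cauchy–Schwarz inequality gives, for $0\le\mu,\mu'\le\overline\rho$ and every Borel set $E$,

$$\int_E\varphi|\mu-\mu'|\,ds\le\Big(\int_E\varphi^2\overline\rho^{\,2-q}ds\Big)^{1/2}\Big(\int_E|\mu-\mu'|^q\,ds\Big)^{1/2}.$$

Applying this to a large ball and to its complement shows that $D_0$ is totally bounded in $\|\cdot\|$. It is closed by Fatou's lemma, applied along an a.e. convergent subsequence. □
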